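\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tabularx}
\usepackage[inline]{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\poly}{poly}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\FPT}{\textsf{FPT}}
\newcommand{\NP}{\textsf{NP}}
\newcommand{\LL}{\mathsf{L}}
\newcommand{\ve}[1]{\mathbf{#1}}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\mypara}[1]{\smallskip\noindent\textbf{#1.}\quad}

\title{Presburger Minimization Without Bookkeeping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Koutecký and Talmon proved that minimizing a convex function over the solutions of a Presburger formula is fixed-parameter tractable in the length of the formula and its largest coefficient. Here the length must account for the number of free variables, and an objective given by an oracle must come with a bound, in binary, on the solution sought. Their proof tracks three size measures through Cooper's quantifier elimination. We give a short proof that tracks none.

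We replace the unquantified part of each atom by a new variable, which leaves one of boundedly many formulas. A single periodicity identity then both eliminates the quantifiers and splits the solution set into polyhedra. The only result used without proof is convex integer minimization in small dimension, on which the original proof also relies. The argument gives more than the original: the coefficients of the free variables may be arbitrarily large.
\end{abstract}

\section{Introduction}

Presburger arithmetic extends integer linear programming by connectives and quantifiers, so it can express optimal play in a game whose moves are integer vectors. Koutecký and Talmon~\cite{KT} used it to compute strategies for competing bribers in an election. Their algorithms rest on one general theorem: convex minimization over the solutions of a Presburger formula is \emph{fixed-parameter tractable} (\FPT) in the length and the largest coefficient of the formula. That is, the running time is a computable function of these parameters times a polynomial in the input size. The right-hand sides of the constraints are unrestricted.

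The existing proof goes through Cooper's algorithm~\cite{Cooper}. For each quantifier it passes to negation normal form, rescales the atoms, sorts the literals into four types, and treats solutions unbounded from below separately. It bounds the growth of the length, the coefficients and the constants in each of these steps. Finally, it removes congruences and their negations by means of auxiliary variables. The correctness of the elimination is left to the literature.

Here we keep the large numbers out of the elimination altogether. For example,
\[
 \exists x\,\bigl(3x+1000y\le 10^9 \ \wedge\ 2x-77y\equiv 0 \!\!\pmod 5\bigr)
\]
arises from its \emph{skeleton} $\exists x\,(3x\le u_1\wedge 2x\equiv u_2 \pmod 5)$ by substituting $u_1=10^9-1000y$ and $u_2=77y$. Each value of the parameter admits only finitely many skeletons, so any terminating computation on the skeleton is affordable. We may therefore choose the elimination procedure for the brevity of its proof. With the floor function in the language, that proof takes one paragraph.

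\mypara{Our Contributions}
\begin{enumerate*}[label=\bfseries(\arabic*)]
\item We prove the theorem of~\cite{KT}, including the quantifier elimination, with no growth estimates and no case analysis of literals. As in the original proof, the number of free variables counts towards the parameter, and a general convex objective needs a bound on the solution; Remark~\ref{rem:model} shows that both conventions are necessary.
\item The same proof needs no bound on the coefficients of the free variables.
\end{enumerate*}

\subsection{Related Work}

Quantifier elimination for this theory is due to Presburger~\cite{Presburger}; see Haase~\cite{Haase} for a survey. Using the floor function in place of congruences goes back to Skolem~\cite{Skolem} (see also~\cite{Smorynski,W99}). Replacing a quantifier by finitely many test points is the method of Cooper~\cite{Cooper} and Weispfenning~\cite{W90}. Our Lemma~\ref{lem:qe} is thus a classical statement, and its proof is a compact combination of these two ideas.

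Treating right-hand sides as variables is the viewpoint of parametric integer programming~\cite{ES}, which Haase et al.~\cite{HKMMZ} use to eliminate a block of existential quantifiers. Closest to our reduction is the algorithm of Cslovjecsek et al.~\cite{CKLPP} for two-stage stochastic programs. They describe the integer cone of a small matrix by one polyhedron per residue class, substitute an affine expression with large coefficients, and branch on residues. We apply this pattern to arbitrary formulas. We know of no earlier proof of the theorem of~\cite{KT} along these lines.

For convex integer minimization, Koutecký and Talmon cite~\cite{GLS,DPV}. We cite the algorithm of Veselov et al.~\cite{VGZC}, which is exact and only compares values at integer points. It has recently been combined with residue classes in block-structured integer programming~\cite{Ligthart}. Some result of this kind is unavoidable, since for a trivially true formula our problem is convex integer minimization over a box.

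\section{Presburger Minimization Reduces to Few Integer Programs}

Vectors are set in bold, $\ve a\ve x$ is a dot product, and $[m]=\{1,\dots,m\}$. Numbers are encoded in binary.

\begin{definition}[Presburger formulas]
An \emph{atom} has the form $\ve a\ve x\le b$ or $\ve a\ve x\equiv b\pmod p$, with integer data and $p\ge1$.\footnote{Nothing is lost: the sign of a modulus is irrelevant, and a congruence modulo $0$ is a pair of inequalities.} \emph{Formulas} are built from atoms by Boolean connectives and by quantifiers, each binding one integer variable.
\end{definition}

Let $|\varphi|$ be the bit length of a formula $\varphi$, and let $\LL(\varphi)$ count its atoms, connectives and quantifiers. Let $\alpha(\varphi)$ be the maximum of its moduli and the absolute values of its coefficients. Define $\alpha_0(\varphi)\le\alpha(\varphi)$ in the same way, but ignoring the coefficients of free variables. The right-hand sides $b$ enter neither $\alpha$ nor $\alpha_0$.

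\begin{center}
\fbox{\begin{minipage}{.95\linewidth}
\textsc{Presburger arithmetic minimization}\\[2pt]
\begin{tabularx}{\linewidth}{@{}lX@{}}
\textbf{Input:} & A formula $\varphi(\ve y)$ with $d\ge1$ free variables, an integer $R\ge1$, and a convex function $f\colon\R^d\to\R$, given by an oracle comparing its values at integer points.\\
\textbf{Find:} & A minimizer of $f$ among the solutions of $\varphi$ in $[-R,R]^d$, or report that there is no such solution.
\end{tabularx}
\end{minipage}}
\end{center}

\begin{theorem}\label{thm:main}
There is a computable function $g$ such that the following holds for every formula $\varphi$ with $d$ free variables, where $k=d+\LL(\varphi)+\alpha_0(\varphi)$.
\begin{enumerate}[label=\upshape(\alph*)]
\item In time $g(k)\poly(|\varphi|)$ one can compute an integer $M\ge 1$ and at most $g(k)$ pairs $(\ve r,P)$, with $\ve r\in\{0,\dots,M-1\}^d$ and $P\subseteq\R^d$ a polyhedron given by integer inequalities, such that the solution set of $\varphi$ is the union of the sets $\ve r+M(P\cap\Z^d)$.
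\item \textsc{Presburger arithmetic minimization} can be solved in time $g(k)\poly(|\varphi|+\log R)$.
\end{enumerate}
In particular, the problem is \FPT{} parameterized by $d+\LL(\varphi)+\alpha(\varphi)$.
\end{theorem}

\begin{remark}\label{rem:model}
The last sentence is Theorem~1 of~\cite{KT}, with two implicit conventions written out.

First, $d$ must count as part of the length; the last step of the proof in~\cite{KT} is exponential in $d$. Indeed, take the single atom $y_1+\dots+y_d\le d$, let $R=1$, and let $f(\ve y)=|\ve w\ve y-W|+\sum_j\max\{0,-y_j\}$. The minimum is $0$ exactly when the \textsc{Subset Sum} instance $(\ve w,W)$ is solvable. So the problem is \NP-hard already for $\LL(\varphi)=\alpha(\varphi)=1$.

Second, an oracle objective needs a bound $R$, as it does in the algorithms~\cite{GLS,DPV} called in~\cite{KT}. For $f(y)=|y-N|$, even printing the minimizer takes about $\log N$ steps. Any bound on some optimal solution can serve as $R$. Moreover, part~(a) involves neither $f$ nor $R$. However $f$ is presented, it reduces the problem to $g(k)$ convex integer programs in dimension $d$. For linear $f$, for example, Lenstra's algorithm~\cite{Lenstra} solves them with no bound supplied.
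\end{remark}

The proof has two ingredients. Lemma~\ref{lem:period} says that expressions built with the floor function are affine on residue classes. Applied to a quantified variable, it eliminates the quantifier (Lemma~\ref{lem:qe}). Applied to the free variables, it yields the polyhedra of part~(a). The second ingredient, needed only for part~(b), is the following published result.

\begin{proposition}[{Veselov et al.~\cite[Theorem~1]{VGZC}}]\label{prop:convex}
Let $h\colon\R^d\to\R$ be convex, let $\rho\ge2$ be an integer, and let $D$ be the set of integer points of Euclidean norm at most $\rho$. Given an oracle comparing the values of $h$ on $D$, one can find a minimizer of $h$ over $D$ in time $2^{O(d^2\log(d+1))}\poly(\log\rho)$.
\end{proposition}

(The result is stated there for discrete convic functions, a class that contains the restrictions of convex functions to $D$.)

\begin{definition}[Floor terms]
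\emph{Floor terms} are built from variables and integers by the operations $t+t'$ and $\floor{qt}$ with $q\in\Q$. A \emph{floor formula} is a Boolean combination of conditions $t\ge0$, where $t$ is a floor term.
\end{definition}

Floor terms take integer values. They are closed under integer multiples, under differences, and under substitution of floor terms for variables.

\begin{lemma}\label{lem:period}
Given floor terms $t_1,\dots,t_m$ in $n$ variables, one can compute an integer $M\ge1$ and vectors $\ve c_1,\dots,\ve c_m\in\Z^n$ such that
\[
 t_i(\ve x+M\ve v)=t_i(\ve x)+\ve c_i\ve v\qquad\text{for all }\ve x,\ve v\in\Z^n\text{ and }i\in[m].
\]
\end{lemma}

\begin{proof}
Call $M$ a \emph{period} of $t$, with \emph{slope} $\ve c$, if this identity holds for $t$ and $\ve c$. Positive multiples of periods are periods, so it suffices to find one for each term, which we do by induction. Variables and integers have period $1$. A common period of $t$ and $t'$ is a period of $t+t'$. If $t$ has period $M$ with slope $\ve c$, and $q=a/\lambda$ with integers $a$ and $\lambda\ge1$, then
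\[
 \floor{q\,t(\ve x+\lambda M\ve v)}=\floor{q\,t(\ve x)+a\,\ve c\ve v}=\floor{q\,t(\ve x)}+a\,\ve c\ve v .
\]
So $\floor{qt}$ has period $\lambda M$ with slope $a\ve c$.
\end{proof}

\begin{lemma}\label{lem:qe}
Given a Presburger formula, one can compute an equivalent floor formula.
\end{lemma}

\begin{proof}
Inequalities are floor formulas, and $t\equiv0\pmod p$ is equivalent to $p\floor{t/p}-t\ge0$. Floor formulas are closed under connectives, and $\forall=\neg\exists\neg$. By induction, it remains to treat $\exists z\,\psi(\ve x,z)$, where $\psi$ is a floor formula with conditions $t_1\ge0,\dots,t_m\ge0$. Lemma~\ref{lem:period} gives $M$ and integers $\gamma_i$ with
\[
 t_i(\ve x,s+Mw)=t_i(\ve x,s)+\gamma_iw\qquad\text{for all }s,w\in\Z .
\]
We claim that $\exists z\,\psi(\ve x,z)$ is equivalent to the floor formula
\begin{equation}\label{eq:test}
 \bigvee_{s=0}^{M-1}\ \bigvee_{\tau\in T_s}\psi(\ve x,s+M\tau),
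 \qquad
 T_s=\{0\}\cup\bigl\{\floor{-t_i(\ve x,s)/\gamma_i}+e \ :\ \gamma_i\ne0,\ e\in\{-1,0,1\}\bigr\}.
\end{equation}
Each disjunct supplies a witness $z$. Conversely, fix $\ve x$ and suppose that a witness exists. Among the witnesses $z=s+Mw$ with $0\le s<M$, choose one with $|w|$ least. If $w=0$, then \eqref{eq:test} holds. Otherwise, let $w'=w\pm1$ be the neighbor of $w$ closer to $0$. Then $s+Mw'$ is not a witness, so some condition $t_i(\ve x,s)+\gamma_iw\ge0$ changes its truth value when $w$ is replaced by $w'$. Hence $\gamma_i\ne0$, and the root $-t_i(\ve x,s)/\gamma_i$ lies in $[w-1,w+1]$. Its floor differs from $w$ by at most $1$, so \eqref{eq:test} holds again.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{First}, we set the large numbers aside. Name the quantified variables $x_1,x_2,\dots$, one per quantifier, and the free variables $\ve y$. Write the $j$-th atom as
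\[
 \ve a_j\ve x\le b_j-\ve a_j'\ve y\qquad\text{or}\qquad \ve a_j\ve x\equiv b_j-\ve a_j'\ve y\pmod{p_j},
\]
and replace $b_j-\ve a_j'\ve y$ by a new variable $u_j$. The resulting \emph{skeleton} $\varphi^\circ(\ve u)$ satisfies
\[
 \varphi(\ve y)\iff\varphi^\circ(\ve b-A\ve y),
\]
where $A$ has rows $\ve a_j'$ and $\ve b$ has entries $b_j$. Apply Lemma~\ref{lem:qe} to $\varphi^\circ$ to get a floor formula $\psi(\ve u)$, with conditions $t_1\ge0,\dots,t_m\ge0$. Then apply Lemma~\ref{lem:period} to get $M$ and $\ve c_1,\dots,\ve c_m$.

The skeleton has at most $k$ atoms, connectives and quantifiers, hence at most $k$ variables, and its coefficients and moduli are at most $k$ in absolute value. So, for given $k$, it belongs to a finite computable list. The longest running time of the two lemmas on this list is a computable function of $k$. It also bounds the size of their output.

\textbf{Second}, we read off the polyhedra. Every $\ve y\in\Z^d$ can be written as $\ve r+M\ve v$ with $\ve r\in\{0,\dots,M-1\}^d$ and $\ve v\in\Z^d$. By the choice of $M$ and $\ve c_i$,
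\[
 t_i(\ve b-A\ve y)=t_i(\ve b-A\ve r)-\ve c_iA\ve v=:\ell_{\ve r,i}(\ve v),
\]
which is an affine function of $\ve v$ with integer coefficients. For each $\ve r$, and each $I\subseteq[m]$ such that $\psi$ is true when exactly the conditions indexed by $I$ hold, output $\ve r$ together with
\[
 P=\bigl\{\ve v\in\R^d:\ \ell_{\ve r,i}(\ve v)\ge0\text{ for }i\in I,\quad \ell_{\ve r,i}(\ve v)\le-1\text{ for }i\notin I\bigr\}.
\]
An integer vector $\ve v$ lies in $P$ exactly when $I$ indexes the conditions that hold at $\ve b-A(\ve r+M\ve v)$. So the sets $\ve r+M(P\cap\Z^d)$ together form the solution set of $\varphi$. There are at most $M^d2^m$ of them. Writing one down requires computing the vectors $\ve c_iA$ and evaluating the terms $t_i$, whose size is bounded in $k$, at $\ve b-A\ve r$. This proves~(a).

\textbf{Third}, we minimize. Conjoin the atoms $\pm y_j\le R$ to $\varphi$, which raises $k$ by at most $4d$, and apply~(a). It suffices to minimize $f(\ve r+M\ve v)$ over $P\cap\Z^d$ for each pair $(\ve r,P)$ and keep the best point found. Every $\ve v\in P\cap\Z^d$ now satisfies $\|\ve v\|_\infty\le R$, so it lies in the set $D$ of Proposition~\ref{prop:convex} for $\rho=2dR$.

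We impose the constraints by the standard penalty (cf.~\cite[Section~2]{VGZC}). Let $\pi(\ve v)$ be the sum of the amounts by which $\ve v$ violates the inequalities of $P$. The function $\pi$ is convex, is integer-valued on $\Z^d$, and vanishes exactly on $P$. For all large $K$, the convex function $h(\ve v)=K\pi(\ve v)+f(\ve r+M\ve v)$ orders the finite set $D$ first by $\pi$ and then by $f$. We can therefore answer comparisons for $h$ without knowing $K$, and Proposition~\ref{prop:convex} finds a minimizer $\ve v$ of $h$ over $D$. If $\pi(\ve v)>0$, then $P$ has no integer point. Otherwise $\ve v$ is optimal for this pair. After enlarging $g$, this proves~(b).
\end{proof}

\section{Discussion and Outlook}

The proof uses the parameter to bound only two things: the number of skeletons and the dimension of the final integer programs. We close with two comments on its limits.

\mypara{Which coefficients matter}
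Theorem~\ref{thm:main} drops the bound on the coefficients of free variables. The bound on the remaining coefficients cannot be dropped as well unless $\mathsf{P}=\NP$, because Nguyen and Pak~\cite{NP} showed that deciding sentences with a fixed number of variables and atoms is \NP-hard.

\mypara{Dependence on the parameter}
Like the theorem of~\cite{KT}, ours asserts only that $g$ is computable, and Lemma~\ref{lem:qe} is not designed to be efficient. For explicit bounds, one would instead run a procedure of known complexity~\cite{Oppen,W90,HKMMZ} on the skeleton. Since the skeleton contains no large numbers, the analysis of that procedure would not have to distinguish coefficients from constants.

\end{document}
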